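# Certifying Rare Failures without Mixing: A Parallel Procedure Based on Elliptic Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

Splitting methods assess the corruption robustness of a network through a long sequence of Markov moves, and their error guarantees hold only if these moves mix. We remove both requirements for concave scores under Gaussian noise. Using Parisi–Sourlas dimensional reduction, we express the log-probability of failure as the minimal energy of a two-dimensional sheet of correlated particles. This energy is convex, so every batch of gradients gives a lower bound on it, and hence an upper confidence bound on the failure probability. The bound is valid after any number of batches. Our main result is that, for a given relative tolerance on the score, it becomes tight after a number of batches polynomial in $\log(1/p_c)$, where $p_c$ is the critical probability. The dimension and the Lipschitz constant enter this number only through their logarithms. We also show that a power of $\log(1/p_c)$ is necessary.

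## 1 Introduction

**Corruption robustness assessment** Let $X$ have the standard Gaussian law $\gamma$ on $\mathbb R^n$. Let $h:\mathbb R^n\to\mathbb R$ be a score that is negative when the network classifies the corrupted input correctly. For $\tau\ge0$, write
$$p_\tau:=\mathbb P(h(X)\ge-\tau),\qquad p:=p_0 .$$
The task is to certify that $p$ is below a critical level $p_c$, which may be as small as $10^{-50}$. Tit, Furon and Rousset [2021] do so with the Last Particle algorithm of Guyader et al. [2011].

**Three open issues** First, the level of their test is guaranteed only in the limit of infinitely many Markov moves per iteration. Second, the simulation is sequential, which wastes parallel hardware. Third, it ignores the gradient of the network.

Some structure is needed to make progress, since an arbitrary score can be constant outside a small hidden set. We assume that $h$ is concave. This is the case for an input-convex binary classifier [Amos et al., 2017], on the class where its logit is positive. Several concave margins can be treated separately and their bounds added.

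**This work** addresses the three issues with one procedure. A *call* returns $h(x)$ and a supergradient at $x$, selected by a fixed measurable rule. A *round* is a batch of calls that depend only on earlier rounds. Put $h_-:=\max(-h,0)$. We say that $h$ has *margin scale* $s$ if
$$\mathbb E\exp\big(h_-(X)/s\big)\le2. \tag{1}$$
Thus $s$ measures the usual size of the classification margin under noise. Throughout, $C$ denotes absolute constants.

**Theorem 1.** *Let $p_c\in(0,1/e]$, $\alpha,\varepsilon\in(0,1/2]$ and $s,\Lambda\ge\tau>0$. Put*
$$\beta:=\tau^{-1}\log\frac1{\varepsilon p_c},\qquad b:=\beta s,\qquad G:=\beta\Lambda .$$
*With the settings of Sect. 3.3, Algorithm 1 uses at most*
$$C\,b^3\,\varepsilon^{-1}\log^{12}(nG/\varepsilon)$$
*rounds, each of $n\cdot\mathrm{poly}(b,G,1/\varepsilon,\log n)\log(1/\alpha)$ calls. After each round it reports a number $P_{est}$.*

1. *(Soundness.) For every concave $h$, with probability at least $1-\alpha$, we have $p\le P_{est}$ at all rounds simultaneously.*
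2. *(Tightness.) If $h$ is also $\Lambda$-Lipschitz and satisfies (1), then with probability at least $1-\alpha$ the last value satisfies $P_{est}\le e^{5\varepsilon}(p_\tau+\varepsilon p_c)$.*

Take $\varepsilon=1/20$ and certify as soon as $P_{est}<p_c$. The false positive probability is at most $\alpha$, even if the user's values of $s$ and $\Lambda$ are wrong. If they are right, every network with $p_\tau\le p_c/2$ is certified with probability at least $1-\alpha$.

The number of rounds depends on how much the score *fluctuates*, and only logarithmically on how steep it is. The two can be far apart. Write $\Phi$ for the normal distribution function. For $r,k\ge1$ and any $\lceil k/\Phi(-r)\rceil$ unit vectors $a_j$, consider
$$h(x)=r\min_j\big(r-\langle a_j,x\rangle\big). \tag{2}$$
A union bound gives $\mathbb P(h_->u)\le(k+1)e^{-u}$, so one can take $s=O(\log(k+1))$. Yet the gradient has norm $r$ almost everywhere. With random $a_j$ and $r\approx n^{1/4}$, the failure region is the polytope of Nazarov [2003], whose Gaussian surface area has the largest possible order.

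## 2 Related work

**Statistical assessment** Baluta et al. [2021] use crude Monte Carlo, which takes one round but about $1/p_c$ calls. Splitting methods [Au and Beck, 2001, Webb et al., 2019, Tit et al., 2021] need few calls when their kernels mix, and Tit et al. [2023] add gradient-informed kernels. Arief et al. [2021] stress that such methods can underestimate $p$ without any warning.

**Convex sets and log-concave laws** Cousins and Vempala [2018] estimate the Gaussian measure of a convex set containing the unit ball with $\tilde O(n^3)$ membership queries. Kook and Vempala [2026] sample log-concave laws from a cold start with $\tilde O(n^{5/2})$ queries. For a convex $G$-Lipschitz potential, the dimension-free samplers of Gopi et al. [2022] and Vence-Nogueira [2026] take about $G^2$ sequential steps, which is at least $\sqrt n$ in the example above.

**Parallel methods** The parallel samplers of Anari et al. [2024] have depth polylogarithmic in $n$, but polynomial in a smoothness constant that piecewise linear networks do not have. For nonsmooth convex optimization in high dimension, a depth polynomial in the Lipschitz constant is unavoidable in general [Nemirovski, 1994, Bubeck et al., 2019]. We know of no earlier bound for our problem with polynomial work and depth polylogarithmic in both $n$ and $\Lambda$.

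**Dimensional reduction** Parisi and Sourlas [1979] discovered that an elliptic equation with noise in two extra dimensions reproduces a Gibbs law. The rigorous theory is due to Klein et al. [1984] and Albeverio, De Vecchi and Gubinelli [2020]. We use their theorem as a tool, and the continuum energy identity in Appendix A is a standard consequence in physics. Our contributions are its finite-grid form as a certificate, and the estimate of Sect. 4 that makes the certificate converge quickly.

## 3 Our approach to corruption robustness assessment

Sect. 3.1 relates probability to energy. Sect. 3.2 gives the procedure and proves soundness. Sect. 3.3 bounds the number of rounds.

### 3.1 A sheet of particles

Fix integers $L,J\ge1$ and put $a:=2^{-J}$. The particles are indexed by the grid $\mathbb T:=a\mathbb Z^2\cap[0,L)^2$, which has $N=L^24^J$ sites. We write $\operatorname{avg}$ for the average over sites.

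Let $(\zeta_t)_{t\in\mathbb T}$ be centered, jointly Gaussian vectors of $\mathbb R^n$ with
$$\mathbb E\,\zeta_t\zeta_{t'}^\top=\rho(|t-t'|)I_n,\qquad \rho(r):=\int_0^\infty e^{-u-r^2/(4u)}\,du. \tag{3}$$
Each $\zeta_t$ has law $\gamma$. The particles are drawn once and never resampled. They are only moved by a displacement field $S:\mathbb T\to\mathbb R^n$, measured in the Hilbert norm
$$\|S\|^2:=\operatorname{avg}|S_t|^2+\frac1{Na^2}\sum_{\{t,t'\}\text{ adjacent}}|S_t-S_{t'}|^2 .$$
Inner products of fields refer to this norm. For a potential $V\ge0$, define
$$W(S):=\operatorname{avg}V(\zeta_t+S_t),\qquad Z(V):=\min_S\Big\{\tfrac12\|S\|^2+W(S)\Big\},\qquad F(V):=-\log\mathbb Ee^{-V(X)} .$$

We rely on the following result, stated after rescaling. Let $\Gamma$ be the Green function of $1-\Delta$ on $\mathbb R^2$, and let $\xi$ be an $\mathbb R^n$-valued white noise. The continuous field $\zeta:=\sqrt{4\pi}\,\Gamma*\xi$ has covariance (3).

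**Theorem 2** ([Albeverio et al., 2020]). *Let $V\ge0$ be smooth and convex, with bounded first and second derivatives. The equation $\varphi=\zeta-\Gamma*\nabla V(\varphi)$ on $\mathbb R^2$ has a continuous strong solution. For each $t$, the law of $\varphi(t)$ is proportional to $e^{-V}\gamma$.*

**Proposition 1.** *Let $V:\mathbb R^n\to[0,\infty]$ be proper, convex and lower semicontinuous. On every grid,*
$$\mathbb EZ(V)\le F(V). \tag{4}$$
*If $V$ is $G$-Lipschitz, then also*
$$\mathbb EZ(V)\ge F(V)-C\,\frac{G^2+F(V)}L-CG\sqrt{nJ}\,2^{-J}. \tag{5}$$

The proof is in Appendix A.

For a closed convex set $\mathcal R$ of positive measure, apply (4) to the potential equal to $0$ on $\mathcal R$ and $\infty$ outside. Apply (5) to $G\operatorname{dist}(\cdot,\mathcal R)$ and let $G\to\infty$. This gives
$$\log\frac1{\gamma(\mathcal R)}=\lim_{L,J\to\infty}\mathbb E\min\Big\{\tfrac12\|S\|^2:\ \zeta_t+S_t\in\mathcal R\text{ for all }t\Big\}.$$
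In words, the rarity of failure equals the cost of the cheapest adversarial attack on the whole sheet, and every finite sheet errs on the safe side on average.

### 3.2 Corruption robustness assessment as a convex program

Take $V:=\beta h_-$. This potential is convex, vanishes on $\{h\ge0\}$, and is at least $\beta\tau$ on $\{h<-\tau\}$. Hence
$$p\le e^{-F(V)}\le p_\tau+\varepsilon p_c. \tag{6}$$

Algorithm 1 maintains an affine minorant $c+\langle w,\cdot\rangle$ of $W$. It uses the classical dual form of the Frank–Wolfe method [see Bach, 2015]. Below, $(\Delta_ag)_t:=a^{-2}\sum_{t'\text{ adjacent to }t}(g_{t'}-g_t)$.

---
**Algorithm 1** Robustness assessment with particle sheets

**Require:** $\beta,\varepsilon,\alpha$; grid parameters $L,J$; cap $B$; number of rounds $T$

1. Draw $M:=\lceil B^2\log(1/\alpha)/(2\varepsilon^2)\rceil$ independent sheets. For each, set $c\leftarrow0$ and $w\leftarrow0$.
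2. **for** $i=1,\dots,T$ **do**, on all sheets in parallel:
   - Set $S\leftarrow-w$. Call the network at all points $x_t:=\zeta_t+S_t$.
   - Set $u_t\leftarrow-\beta\nabla h(x_t)\,\mathbf 1\{h(x_t)<0\}$, where $\nabla h$ is the returned supergradient.
   - Solve $(1-\Delta_a)g=u$, and set $c'\leftarrow W(S)-\langle g,S\rangle$.
   - Replace $(c,w)$ by the point of the segment from $(c,w)$ to $(c',g)$ that maximizes $D:=c-\frac12\|w\|^2$.
   - Report $P_{est}:=\exp(\varepsilon-\bar D)$, where $\bar D$ is the mean of $\min(D,B)$ over the sheets.

---

**Proposition 2.** *For every concave $h$ and every choice of the parameters, with probability at least $1-\alpha$ all reported values satisfy $P_{est}\ge p$.*

*Proof.* Summation by parts gives $\langle g,R\rangle=\operatorname{avg}\langle u_t,R_t\rangle$ for every field $R$. Since $u_t\in\partial V(x_t)$, the field $g$ is a subgradient of $W$ at $S$. Therefore $c'+\langle g,\cdot\rangle\le W$. As $W\ge0$, induction gives $c+\langle w,\cdot\rangle\le W$ at all rounds. Adding $\frac12\|\cdot\|^2$ and minimizing yields $D\le Z(V)$.

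The variables $\min(Z(V),B)$ of the different sheets are independent and lie in $[0,B]$. They do not depend on the round, and by (4) their expectation is at most $F(V)$. By Hoeffding's inequality, their empirical mean is at most $F(V)+\varepsilon$ with probability at least $1-\alpha$. On this event, $P_{est}\ge e^{-F(V)}\ge p$. ∎

### 3.3 Tightness and efficiency

The usual analysis would bound $\|g\|$ by $G$, and give a number of rounds of order $G^2$. The next proposition replaces $G$ by $b$, up to logarithms. It is proved in Sect. 4.

**Proposition 3.** *Let $V\ge0$ be convex and $G$-Lipschitz, with $\mathbb Ee^{V(X)/b}\le2$. Assume $G\sqrt{2n}\,2^{-J}\le b$. Then there is a random variable $Y\ge0$ with $\mathbb EY\le1$ such that, almost surely,*
$$W(S)\le CbJ^6\,\big(Y+\|S\|^2\big)\qquad\text{for all }S. \tag{7}$$

**Proposition 4.** *Suppose that $W(S)\le K(Y+\|S\|^2)$ for all $S$, with $K\ge1$. After $T$ rounds,*
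$$Z(V)-D\le\frac{72K^2\,(Y+8W(0))}T .$$

*Proof.* Let $S^\star$ attain $Z=Z(V)$. Then $\frac12\|S^\star\|^2\le Z\le W(0)$.

At the start of any round,
$$c+\langle w,\cdot\rangle+\tfrac12\|\cdot\|^2=D+\tfrac12\|\cdot-S\|^2 ,$$
and this function is at most $Z$ at $S^\star$. Moreover $D\ge0$, because $D$ starts at $0$ and never decreases. So $\frac12\|S^\star-S\|^2\le W(0)$, and
$$\|w\|=\|S\|\le r:=(Y+8W(0))^{1/2}.$$

We may assume $r>0$. If $g\neq0$, convexity and $W\ge0$ give
$$r\|g\|\le W\big(S+rg/\|g\|\big)\le5Kr^2 .$$
Hence $\|g-w\|^2\le Q:=36K^2r^2$.

Moving a fraction $\theta$ along the segment increases $D$ by
$$\theta\Big(W(S)+\tfrac12\|S\|^2-D\Big)-\frac{\theta^2}2\|g-w\|^2\ \ge\ \theta(Z-D)-\frac{\theta^2Q}2 .$$
The error $e_i$ after $i$ rounds thus satisfies $e_{i+1}\le(1-\theta)e_i+\theta^2Q/2$ for all $\theta\in[0,1]$. Taking $\theta=2/(i+2)$ gives $e_i\le2Q/(i+2)$ for $i\ge1$, by induction. ∎

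*Proof of Theorem 1.* Soundness is Proposition 2.

For tightness, $V$ is $G$-Lipschitz and $\mathbb Ee^{V/b}\le2$, with $b,G\ge1$. In particular $F(V)\le\mathbb EV\le b$. Choose the parameters as follows, with large enough absolute constants.

- Take $L=\lceil C(G^2+b)/\varepsilon\rceil$, and the least $J\ge1$ with $CG\sqrt{nJ}\,2^{-J}\le\varepsilon$. Then (5) gives $\mathbb EZ\ge F(V)-\varepsilon$, and Proposition 3 applies.
- Take $T=\lceil Cb^3J^{12}/\varepsilon\rceil$. Since $\mathbb EW(0)\le b$, Propositions 3 and 4 give $\mathbb E(Z-D)\le\varepsilon$.
- Take $B=b\log(2b/\varepsilon)$. Jensen's inequality gives $\mathbb Ee^{W(0)/b}\le2$. Since $Z\le W(0)$, we get $\mathbb E(Z-B)_+\le2be^{-B/b}=\varepsilon$.

Together these give $\mathbb E\min(D,B)\ge F(V)-3\varepsilon$. By Hoeffding's inequality, $\bar D\ge F(V)-4\varepsilon$ with probability at least $1-\alpha$. Now use (6).

Finally, $J=O(\log(nG/\varepsilon))$, and each round makes $ML^24^J$ calls, where $4^J=O(nJG^2/\varepsilon^2)$. ∎

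## 4 Cheap displacements cannot reach rare sets

The difficulty in (7) is that $S$ may depend on the whole sheet, as the iterates of Algorithm 1 do. A change of measure does not apply to such a displacement, and a union bound over displacements would lose a power of $n$. We treat one spatial scale at a time.

Split the integral (3) at $u=1,4^{-1},\dots,4^{-J}$. This realizes the sheet as a sum of independent Gaussian fields,
$$\zeta=\zeta^{(0)}+\dots+\zeta^{(J)}+\zeta^{\rm rest}.$$
Here $\zeta^{(0)}$ corresponds to $u\ge1$, and $\zeta^{(j)}$ to $4^{-j}\le u<4^{1-j}$ for $j\ge1$. Write $\zeta^{\le j}$ and $\zeta^{<j}$ for the partial sums. The variance per coordinate that remains after scale $j$ is
$$v_j:=1-e^{-4^{-j}}\in\big[\tfrac124^{-j},\,4^{-j}\big],\qquad v_{-1}:=1 .$$
For a Borel set $A\subset\mathbb R^n$, put
$$I_v(x):=-\log\mathbb P(x+\sqrt v\,X\in A).$$

**Lemma 1.** *Suppose $\gamma(A)\le e^{-\kappa}$, with $\kappa>0$. There is a random variable $Y_A\ge0$ with $\mathbb EY_A\le1$ such that, almost surely, for all $S$,*
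$$\operatorname{avg}\mathbf 1\big\{I_{v_J}(\zeta_t^{\le J}+S_t)\le\log2\big\}\le\frac{CJ^5}\kappa\big(Y_A+\|S\|^2\big).$$

The lemma requires neither convexity nor regularity of $A$, and its constants do not depend on $n$. It is proved in Appendix B.

*Proof of Proposition 3.* Put $x_t:=\zeta^{\le J}_t+S_t$. For $1\le i\le2J$, let $A_i:=\{V>2^ib\}$. Then $\gamma(A_i)\le2e^{-2^i}\le e^{-2^{i-1}}$.

Since $\mathbb P(|X|^2\le2n)\ge1/2$, the assumption on $J$ gives $\mathbb P(G\sqrt{v_J}|X|\le b)\ge1/2$. So $V(x)>2^{i+1}b$ implies $\mathbb P(x+\sqrt{v_J}X\in A_i)\ge1/2$. Lemma 1 yields
$$\operatorname{avg}\mathbf 1\{V(x_t)>2^{i+1}b\}\le CJ^52^{-i}\big(Y_{A_i}+\|S\|^2\big).$$

Every $y\ge0$ satisfies
$$y\le4b+\sum_{i=1}^{2J}2^{i+2}b\,\mathbf 1\{y>2^{i+1}b\}+\frac{y^2}{4^{J+1}b}.$$
Apply this to $y=V(x_t)$. In the last term, use $y^2\le2V(\zeta_t^{\le J})^2+2G^2|S_t|^2$ and $G\le2^Jb$. After restoring $\zeta^{\rm rest}$ by the Lipschitz property, we obtain
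$$W(S)\le4b+CbJ^5\sum_{i=1}^{2J}\big(Y_{A_i}+\|S\|^2\big)+b\|S\|^2+\frac{\operatorname{avg}V(\zeta_t^{\le J})^2}b+G\operatorname{avg}|\zeta_t^{\rm rest}| .$$

The last two terms do not depend on $S$, and each has expectation $O(b)$. Indeed $V^2$ is convex, so $\mathbb EV(\zeta_t^{\le J})^2\le\mathbb EV(X)^2\le2b^2$. Also $G\,\mathbb E|\zeta_t^{\rm rest}|\le G\sqrt{nv_J}\le b$. Collecting the terms that do not depend on $S$ into $Y$ proves (7). ∎

## 5 Some sequential steps are unavoidable

The polynomial dependence on $\log(1/p_c)$ cannot be removed from Theorem 1. We adapt the construction of Nemirovski [1994].

**Proposition 5.** *Let $Q\ge T\ge2$ be integers, $c:=30\sqrt{\log(200Q^2)}$ and $n\ge2T^3c^2$. There are $p_c,s,\tau$ with $\log(1/p_c)\le T^3c^2$ and $s/\tau\le C\log(1/p_c)$ for which the following holds. Among concave $2$-Lipschitz scores of margin scale $s$, no procedure with at most $Q$ calls in fewer than $T$ rounds distinguishes $p\ge p_c$ from $p_\tau\le p_c/2$ with error probability at most $1/3$.*

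Thus $\Omega\big((\log(1/p_c)/\log Q)^{1/3}\big)$ rounds are necessary.

*Proof.* Draw a uniformly random orthonormal family $e_1,\dots,e_T$, and put $c_i:=(T+1-i)c$. For $m\le T$, define
$$h_m(x):=-\max\Big\{2|x|-4\sqrt n,\ \max_{i\le m}\big(\langle e_i,x\rangle+c_i\big)\Big\}.$$
These scores are concave and $2$-Lipschitz. Gaussian concentration shows that they have margin scale $s=CTc$. Set
$$p_c:=\tfrac12\prod_{i<T}\Phi(-c_i),\qquad\tau:=\frac1{2T^2c}.$$
Then $T^3c^2/8\le\log(1/p_c)\le T^3c^2$, which gives the bound on $s/\tau$.

Given that $\langle e_i,X\rangle\le-c_i$ for all $i<T$, the mean of $|X|^2$ is at most $2n$. By Markov's inequality, $h_{T-1}$ has $p\ge p_c$.

The Gaussian hazard rate at $x\ge0$ is at most $x+1$. So $h_T$ has
$$p_\tau\le\prod_{i\le T}\Phi(\tau-c_i)\le2e\,\Phi(-c)\,p_c\le p_c/2 .$$

Now simulate the procedure, answering round $m$ with $h_m$ and breaking ties between pieces in a fixed order. The calls of round $m$ depend only on $e_1,\dots,e_{m-1}$ and the internal randomness. For such a call with $|x|\le5\sqrt n$, and for $j\ge m$, concentration on the sphere gives
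$$\mathbb P\big(|\langle e_j,x\rangle|>c/3\big)\le2e^{-c^2/900}.$$
With probability at least $0.99$, none of these events occurs. Piece $m$ then strictly dominates all later pieces at these calls. When $|x|>5\sqrt n$, the radial piece strictly dominates all others.

The simulation therefore agrees with the runs on both $h_{T-1}$ and $h_T$ with probability at least $0.99$. This rules out error probability $1/3$. ∎

## 6 Conclusion

For concave scores, a rare failure probability can be certified by convex duality, with no Markov chain and no sequence of levels. Soundness holds at every finite budget. The sequential depth is polynomial in $\log(1/p_c)$ and $s/\tau$, and polylogarithmic in the dimension and the Lipschitz constant.

The result has three limitations. It covers Gaussian noise and concave scores only. Tightness needs the tolerance $\tau$, and we do not know whether the dependence on $s/\tau$ can be made logarithmic. Finally, the batches are large and the exponents are not optimized, so this is a complexity result and we make no experimental claim.

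## A Proof of Proposition 1

**Step 0: Reduction to smooth potentials.** A general $V$ is the increasing limit of the convex Lipschitz functions $V_m:=\inf_y\{V(y)+m|\cdot-y|\}$. The objective defining $Z$ is coercive on a finite-dimensional space, so $Z(V_m)\uparrow Z(V)$. Also $F(V_m)\le F(V)$. It therefore suffices to treat a $G$-Lipschitz $V$.

Mollification changes $V$, and hence $Z$ and $F$, by an arbitrarily small uniform amount. So we may assume that Theorem 2 applies to $\theta V$ for all $\theta\in[0,1]$.

**Step 1: The stationary displacement.** Let $\varphi_\theta$ be the solution for $\theta V$, and put
$$S_\theta:=\varphi_\theta-\zeta=-\theta\,\Gamma*\nabla V(\varphi_\theta).$$
The function $\Gamma$ is a probability density with integrable gradient. Hence $S_\theta$ is $C^1$ and locally in $H^2$, with $|S_\theta|\le G$ and $|\nabla S_\theta|\le CG$.

Bounded solutions of this equation are unique. Indeed, by monotonicity of $\nabla V$, the difference $d$ of two of them satisfies $(2-\Delta)|d|^2\le0$. Convolving with the positive Green function of $2-\Delta$ gives $d=0$.

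Thus $S_\theta$ is a translation-equivariant function of $\zeta$, and these fields are jointly stationary.

**Step 2: Its energy.** For a square $\Omega$ of side at most $L$, put
$$\mathcal E_\theta(R):=\int_\Omega\Big(\tfrac12|\nabla R|^2+\tfrac12|R|^2+\theta V(\zeta+R)\Big).$$
Let $R\in H^1(\Omega)$ satisfy $|R|\le G$. Convexity, integration by parts and the equation for $S_\theta$ give
$$\mathcal E_\theta(R)\ge\mathcal E_\theta(S_\theta)+\int_{\partial\Omega}\langle\partial_\nu S_\theta,R-S_\theta\rangle\ge\mathcal E_\theta(S_\theta)-CG^2L. \tag{8}$$

By stationarity, $e(\theta):=\mathbb E\,\mathcal E_\theta(S_\theta)/|\Omega|$ does not depend on $\Omega$. Take $R=S_{\theta'}$ in (8), take expectations, and let $\Omega$ grow. This gives
$$e(\theta)\le e(\theta')+(\theta-\theta')\,\mathbb EV(\varphi_{\theta'}(0))\qquad\text{for all }\theta,\theta'\in[0,1].$$

By Theorem 2, $\mathbb EV(\varphi_\theta(0))=\frac d{d\theta}F(\theta V)$, which is continuous in $\theta$. Exchanging $\theta$ and $\theta'$ shows that $e$ has this same derivative. Since $e(0)=0$, we conclude that $e(1)=F(V)$.

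**Step 3: Upper bound.** Use the restriction of $S_1$ to $\mathbb T$ as a competitor in $Z(V)$. For a coordinate direction $\mathbf e$, Jensen's inequality and stationarity give
$$\mathbb E|S_1(t+a\mathbf e)-S_1(t)|^2\le a^2\,\mathbb E|\partial_{\mathbf e}S_1(0)|^2 .$$
There are at most $N$ edges in each direction. So $\mathbb EZ(V)\le e(1)$, which is (4).

**Step 4: Lower bound.** Let $S$ attain $Z(V)$. It satisfies $(1-\Delta_a)S=-\nabla V(\zeta+S)$. The matrix $(1-\Delta_a)^{-1}$ is stochastic, so $|S_t|\le G$.

Take $\Omega=[0,L-a]^2$, and cut every grid square along parallel diagonals. Let $\tilde S$ and $\tilde\zeta$ be the piecewise affine interpolations of the grid values. Then
$$\int_\Omega|\nabla\tilde S|^2\le\sum_{\{t,t'\}\text{ adjacent}}|S_t-S_{t'}|^2 .$$
By convexity, $|\tilde S|^2$ and $V(\tilde\zeta+\tilde S)$ lie below the interpolations of their grid values. Each nodal basis function has integral at most $a^2$. Since $Na^2=L^2$, it follows that
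$$\mathcal E_1(\tilde S)\le L^2Z(V)+G\int_\Omega|\zeta-\tilde\zeta| .$$

For $r\le1$,
$$1-\rho(r)\le\int_0^\infty e^{-u}\min\Big(1,\frac{r^2}{4u}\Big)du\le Cr^2\log\frac2r .$$
Hence $\mathbb E|\zeta(t)-\tilde\zeta(t)|\le Ca\sqrt{nJ}$. Taking $R=\tilde S$ in (8) now gives
$$L^2\,\mathbb EZ(V)\ge(L-a)^2F(V)-CG^2L-CL^2Ga\sqrt{nJ},$$
which implies (5). ∎

## B Proof of Lemma 1

Put $\eta:=\kappa/(8(J+2))$. If $\eta<4$ or $\gamma(A)=0$, the lemma holds with $Y_A=1$. We assume otherwise.

**Step 0: Three Gaussian facts.**

(a) *The function $\sqrt{2I_v}$ is $v^{-1/2}$-Lipschitz.* The law of $X$ conditioned on $x+\sqrt vX\in A$ has relative entropy $I_v(x)$ with respect to $\gamma$, and mean $-\sqrt v\,\nabla I_v(x)$. The squared norm of the mean is at most twice the relative entropy. So $v|\nabla I_v|^2\le2I_v$.

(b) *For $0<v'<v$ and $u\ge0$,*
$$\mathbb P\big(I_{v'}(x+\sqrt{v-v'}\,X)\le I_v(x)-u\big)\le e^{-u}.$$
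This is Markov's inequality applied to the identity $\mathbb Ee^{-I_{v'}(x+\sqrt{v-v'}X)}=e^{-I_v(x)}$.

(c) *For $0<\theta\le1/2$, with probability at least $3/4$,*
$$I_{(1-\theta)v}(x+\sqrt{\theta v}\,X)\le(1+8\theta)I_v(x)+4 .$$
To see this, use the reverse hypercontractive inequality of Borell [1982]. For $f\ge0$ and an independent copy $X'$ of $X$, it gives
$$\mathbb E_X\log\mathbb E_{X'}f(\sqrt\theta X+\sqrt{1-\theta}X')\ge\log\|f\|_{L^{1-\theta}(\gamma)} .$$
Hence $H:=I_{(1-\theta)v}(x+\sqrt{\theta v}X)-I_v(x)$ satisfies $\mathbb EH\le\frac\theta{1-\theta}I_v(x)\le2\theta I_v(x)$. By (b), $\mathbb EH_-\le1$. So $\mathbb EH_+\le1+2\theta I_v(x)$, and Markov's inequality proves (c).

**Step 1: Cells and decoupling.** For $0\le j\le J$, partition $\mathbb T$ into $N_j:=L^24^j$ dyadic cells of side $2^{-j}$. Let $S^j$ be the field of cell averages of $S$, so that $S^J=S$. Put $\delta^0:=S^0$ and $\delta^j:=S^j-S^{j-1}$ for $j\ge1$. Then
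$$\operatorname{avg}|\delta_t^j|^2\le C4^{-j}\|S\|^2. \tag{9}$$
For $j=0$ this is Jensen's inequality. For $j\ge1$ it follows from the discrete Poincaré inequality in the cells of level $j-1$.

For $u\ge a^2$, we have $\sum_{t'}e^{-|t-t'|^2/(4u)}\le Cu/a^2$. Therefore the correlation matrix of $\zeta^{(j)}$ has nonnegative entries and row sums at most
$$q_j:=C4^{J-j}=CN/N_j .$$
Its largest eigenvalue is then at most $q_j$.

We use Theorem 1 of Chen, Dafnis and Paouris [2015]. It states that if the joint covariance of centered, jointly Gaussian vectors $\Xi_t$ is at most $q$ times its block diagonal, then for all $f_t\ge0$,
$$\mathbb E\prod_tf_t(\Xi_t)\le\prod_t\big(\mathbb Ef_t(\Xi_t)^{q}\big)^{1/q}. \tag{10}$$
This applies to $\Xi=\zeta^{(j)}$ with $q=q_j$.

**Step 2: Assigning a scale to each site.** Put
$$\kappa_j:=\kappa-8(j+1)\eta,\qquad x_t^j:=\zeta_t^{\le j}+S_t^j,\qquad x_t^{-1}:=0 .$$
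Every site has $I_{v_{-1}}(x_t^{-1})\ge\kappa=\kappa_{-1}$. A site counted in the lemma has $I_{v_J}(x^J_t)<8\eta=\kappa_J$. For such a site there is thus a $j\in\{0,\dots,J\}$ with
$$I_{v_{j-1}}(x_t^{j-1})\ge\kappa_j+8\eta\qquad\text{and}\qquad I_{v_j}(x_t^j)<\kappa_j .$$

Consider the intermediate point $y_t:=x_t^{j-1}+\delta_t^j=\zeta_t^{<j}+S_t^j$. The site is of *type 1 at scale $j$* if $I_{v_{j-1}}(y_t)<\kappa_j+4\eta$, and of *type 2 at scale $j$* otherwise. We fix $j$ and count each type.

**Step 3: Sites of type 1.** At such a site, (a) gives
$$\frac{|\delta_t^j|}{\sqrt{v_{j-1}}}\ge\sqrt{2\kappa_j+16\eta}-\sqrt{2\kappa_j+8\eta}\ge\frac{4\eta}{\sqrt{2\kappa}} .$$
Since $v_{j-1}\ge4^{-j}$, (9) shows that the fraction of these sites is at most
$$C\kappa\|S\|^2/\eta^2\le CJ^2\|S\|^2/\kappa. \tag{11}$$

**Step 4: Sites of type 2 survive a random perturbation.** Put $\theta:=\eta/(8\kappa)$ and $\sigma^2:=\theta v_j$. Say that site $t$ is *bad for* $z\in\mathbb R^n$ if
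$$I_{v_{j-1}-\sigma^2}(\zeta_t^{<j}+z)\ge\kappa_j+3\eta\qquad\text{and}\qquad I_{v_j-\sigma^2}(\zeta_t^{\le j}+z)\le\kappa_j+2\eta .$$

Fix the sheet and $S$. Let $t$ be of type 2, and draw $z\sim\mathcal N(S_t^j,\sigma^2I_n)$. By (b), the first inequality fails with probability at most $e^{-\eta}\le1/4$. By (c), the second fails with probability at most $1/4$, because $8\theta\kappa+4\le2\eta$. So $t$ is bad for $z$ with probability at least $1/2$.

**Step 5: Few sites are bad.** Fix $z$ and condition on $\zeta^{<j}$. The vector $\zeta_t^{(j)}$ has covariance $(v_{j-1}-v_j)I_n$. By (b), site $t$ is bad for $z$ with probability at most $e^{-\eta}$.

For a deterministic field $\mathbf z=(z_t)$, let $f(\mathbf z)$ be the fraction of sites $t$ that are bad for $z_t$. Apply (10) conditionally on $\zeta^{<j}$, with $f_t=\exp(\eta\mathbf 1\{t\text{ bad for }z_t\}/q_j)$. This gives
$$\mathbb E\exp\Big(\frac N{q_j}\big(\eta f(\mathbf z)-\log2\big)\Big)\le1. \tag{12}$$

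We make this uniform in $S$ by the PAC-Bayesian method [see Catoni, 2007], with a hierarchical prior. Let $\mu_S$ be the law of $\mathbf z=\sum_{i=0}^j\mathbf z^i$, where $\mathbf z^i$ is constant on the cells of level $i$. All its cell values, over all levels, are independent Gaussians. Their means are given by $\delta^i$ and their covariance is $\sigma^2I_n/(j+1)$. Under $\mu_S$, we have $z_t\sim\mathcal N(S^j_t,\sigma^2I_n)$.

By the data processing inequality, (9), and $\sigma^{-2}\le CJ4^j$,
$$\mathrm{KL}(\mu_S\|\mu_0)\le\frac{j+1}{2\sigma^2}\sum_{i=0}^jN_i\operatorname{avg}|\delta_t^i|^2\le CJ^3N_j\|S\|^2 .$$
The two-dimensional index set matters here: the growth $N_i=L^24^i$ exactly cancels the decay in (9).

Let $U_j$ be the integral, with respect to $\mu_0$, of the exponential in (12). It does not depend on $S$, and $\mathbb EU_j\le1$. For every sheet and every $S$, the Donsker–Varadhan inequality gives
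$$\eta\int f\,d\mu_S\le\log2+\frac{q_j}N\Big(\mathrm{KL}(\mu_S\|\mu_0)+\log U_j\Big)\le C\big(1+U_j+J^3\|S\|^2\big).$$
By Step 4, the fraction of sites of type 2 is at most $2\int f\,d\mu_S$. It is therefore at most
$$\frac{CJ}\kappa\big(1+U_j+J^3\|S\|^2\big). \tag{13}$$

**Step 6: Conclusion.** Sum (11) and (13) over $j=0,\dots,J$, and take
$$Y_A:=\frac1{2(J+1)}\sum_{j=0}^J(1+U_j).$$
Then $\mathbb EY_A\le1$, and the lemma follows. ∎
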